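# Distinct Weights and Howard Policy Iteration for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov decision process (DMDP) is a weighted directed graph in which a controller picks one outgoing edge per step. Howard's policy iteration is a standard algorithm for DMDPs with discounted-sum or mean-payoff objectives. Asadi, Chatterjee, and de Raaij gave mean-payoff instances with $n$ vertices on which it performs $\Omega(n^2)$ iterations, although their edges carry only $O(n)$ different weights.

We ask how the number of iterations depends on the number $k$ of distinct weights. For every fixed discount factor, we show that the worst case is $\Theta(n+\min\{k,\log W,n^2\})$, where $W$ bounds the absolute weights. For a general discount factor $\gamma$ and $H=1/(1-\gamma)$, we prove the upper bound $O((n+k)H\log 2H)$. We also construct DMDPs with $\sqrt{k}\,\operatorname{polylog}(2H)$ vertices that need $\Omega(kH/\log 2H)$ iterations. For mean-payoff objectives and fixed $k$, the worst case lies between $\widetilde\Omega(n^{k-1})$ and $O(n^{k+1})$.

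## 1 Introduction

**Deterministic Markov Decision Processes.** A DMDP [Puterman, 1994] is a directed graph with $n$ vertices, $m$ edges, and integer edge weights. A controller walks along the edges forever and maximizes either the discounted sum or the long-run average (mean-payoff) of the weights. Howard's policy iteration [Howard, 1960] evaluates the current policy and then lets all vertices switch to their best edges at once. For a discount factor $\gamma\in(0,1)$, we write
$$H=1/(1-\gamma),\qquad L=\log_2(2H).$$

**Motivation.** Asadi et al. [2025] showed that weights of size $O(n^2)$ can force $\Omega(n^2)$ iterations for mean-payoff objectives. Their instances are economical in a second way: apart from the self-loops, every edge has one of just two weights. This suggests measuring an instance by its number $k$ of distinct weights, a parameter studied for other problems by Fellows et al. [2012]. It is often much smaller than $m$. For example, $k\le n$ whenever rewards are attached to states. How many distinct weights does a hard instance need?

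**Previous Work on Howard's Policy Iteration.** On stochastic MDPs the algorithm can take exponential time [Fearnley, 2010]. For a fixed discount factor it is strongly polynomial [Ye, 2011]. Hansen et al. [2013] proved the bound $O(mH\log(nH))$, and Scherrer [2016] improved it to $O(mHL)$, leaving open whether the dependence on $H$ can be reduced. Older bounds depend on the bit lengths of both the weights and $\gamma$ [Littman et al., 1995].

**Previous Work on DMDPs.** Hansen and Zwick [2010] proved a quadratic lower bound for mean-payoff objectives with exponential weights. Hansen [2012] has a quadratic bound for discounted DMDPs, and Scherrer [2016] cites Chapter 6.4 of that thesis for the optimality of the linear dependence on $m$. We know these results of the thesis only through citations, and we claim no priority for a bare $\Omega(n^2)$ discounted bound. Asadi et al. [2025] asked whether their own technique extends to a constant discount factor.

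Zhong and Ye [2026] recently proved exponential lower bounds for both objectives, and a polynomial upper bound for mean-payoff objectives with weights of logarithmic bit length. Their discounted instances have $H\ge4^n$ and out-degree two, so they take at most $\sqrt H$ iterations. Closest to our question, Mukherjee and Kalyanakrishnan [2025] gave a subexponential upper bound, independent of $\gamma$, for weights of fixed bit length and for two distinct weights.

**Our Contributions.** For every fixed discount factor, we determine the worst case up to a constant factor as a function of $n$, $k$, and the largest absolute weight $W$. For general $\gamma$, we replace $m$ by $n+k$ in Scherrer's bound and give a nearly matching lower bound. For mean-payoff objectives, we show that $k$ enters the exponent. Table 1 compares the bounds.

| Objective | Work | Upper bound | Lower bound |
|---|---|---|---|
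| Discounted | Scherrer [2016] | $O(mHL)$ | |
| Discounted | Zhong and Ye [2026] | | $2^{\Omega(n)}$, with $H\ge 4^n$ |
| Discounted | This paper | $O((n+k)HL)$ | $\Omega(kH/L)$, with $n=O(\sqrt kL^2)$ |
| Discounted, fixed $\gamma$ | This paper | $O(n+\min\{k,\log W,n^2\})$ | matching |
| Mean-payoff | Asadi et al. [2025] | | $\Omega(n^2)$, with $k=\Theta(n)$ |
| Mean-payoff | Zhong and Ye [2026] | | $2^{\Omega(n)}$, $k$ unrestricted |
| Mean-payoff, fixed $k$ | This paper | $O(n^{k+1})$ | $\widetilde\Omega(n^{k-1})$ |

*Table 1: Iterations of Howard's algorithm on DMDPs.*

**Significance.** First, at a constant discount factor, quadratically many iterations require $\Omega(n^2)$ distinct weights and a weight with $\Omega(n^2)$ bits, and these amounts suffice. A family with $O(n)$ distinct weights or with polynomial weights can be quadratic only if $1-\gamma=O(\log n/n)$. So no construction that keeps either feature of the instances of Asadi et al. [2025] extends to a constant discount factor. Second, our instances take $\Omega(mH/L^3)$ iterations. Thus the general bound $O(mHL)$ is tight in $m$ and $H$ simultaneously, up to a power of $L$, even for deterministic transitions.

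**Technical Novelty.** The analyses of Ye, Hansen et al., and Scherrer eliminate one edge at a time. We instead count the binary orders of magnitude among the slacks of the edges. For this we use a sparse form of a lemma of Goemans [Radzik, 1998]. Asadi et al. [2026] use a related count for robust MDPs.

For the lower bounds, we make Howard's algorithm close a *prescribed* sequence of short cycles, one per iteration. Several ingredients have precedents: geometrically decreasing costs [Hansen and Zwick, 2010], the reset caused by a better cycle [Asadi et al., 2025], cycles that overtake each other to drive a counter [Zhong and Ye, 2026], and the simulation of circuits by strategy improvement [Fearnley and Savani, 2016]. What is new is that our control mechanism has only edges of weight zero. It therefore spends no weights and works for every discount factor.

## 2 Preliminaries

**Deterministic Markov Decision Processes.** A DMDP is a triple $P=(V,E,w)$ with an ordered vertex set $V$, edges $E\subseteq V\times V$, and weights $w\colon E\to\mathbb Z$. Every vertex has an outgoing edge. We put $n=|V|$, $m=|E|$, and $k=|w(E)|$, and we let $W\ge1$ bound the absolute weights. A *policy* $\sigma$ chooses a successor $\sigma(v)$ of every vertex $v$. Its *run* from $v_0$ is given by $v_{i+1}=\sigma(v_i)$.

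**Discounted-sum Objectives.** The payoff is $\mathrm{disc}^\sigma(v_0)=\sum_{i\ge0}\gamma^iw(v_i,v_{i+1})$, and $\mathrm{disc}(v)=\max_\sigma\mathrm{disc}^\sigma(v)$. The *appraisal* of an edge $(v,u)$ is $w(v,u)+\gamma\,\mathrm{disc}^\sigma(u)$.

**Mean-payoff Objectives.** The run from $v$ ends in a cycle, whose least vertex is its *head*. The payoff $\mathrm{val}^\sigma(v)$ is the mean weight of this cycle, and $\mathrm{val}(v)=\max_\sigma\mathrm{val}^\sigma(v)$. The potential $\mathrm{pot}^\sigma(v)$ is the sum of $w-\mathrm{val}^\sigma(v)$ over the edges of the run up to the first visit to the head. The appraisal of $(v,u)$ is the lexicographically ordered pair
$$\bigl(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\bigr).$$
In particular, the appraisal of $(v,\sigma(v))$ is $(\mathrm{val}^\sigma(v),\mathrm{pot}^\sigma(v))$.

**Howard's Policy Iteration.** The policy $\mathcal B(\sigma)$ takes an edge of largest appraisal at every vertex. As in Asadi et al. [2025], ties favor the current edge and then the least successor. The algorithm sets $\sigma_{t+1}=\mathcal B(\sigma_t)$ until the policy stops changing. Each application of $\mathcal B$ is one *iteration*.

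For discounted-sum objectives we use two standard facts [Scherrer, 2016, Lemmas 1 and 2]. Payoffs never decrease, and the gap $G_t=\max_v(\mathrm{disc}(v)-\mathrm{disc}^{\sigma_t}(v))$ satisfies
$$G_{t+1}\le\gamma G_t.\tag{1}$$

## 3 Overview of Results

For a constant discount factor, the answer to our question is as follows.

**Theorem 3.1 (Main Result).** *Fix $\gamma\in(0,1)$, and let $n,k\ge2$ and $W\ge1$. Consider all DMDPs with at most $n$ vertices and at most $k$ distinct weights, each of absolute value at most $W$, and all initial policies. The largest number of iterations of Howard's algorithm is*
$$\Theta\bigl(n+\min\{k,\ \log W,\ n^2\}\bigr),$$
*where the constants depend only on $\gamma$.*

It follows from the next two theorems, in which all constants are absolute.

**Theorem 3.2.** *For every $\gamma\in(0,1)$, Howard's algorithm performs $O((n+k)HL)$ iterations, even if the weights are real. With integer weights it also performs $O(nHL+H\log W)$ iterations.*

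**Theorem 3.3.** *Let $\gamma\in(0,1)$ and $k\ge8L^3$. There is a DMDP with $O(\sqrt k\,L^2)$ vertices, $O(kL^2)$ edges, at most $k$ distinct weights, and $\log W=O(k\log(2/\gamma))$ on which Howard's algorithm, from a suitable initial policy, performs $\Omega(kH/L)$ iterations. This holds however ties are broken.*

With discounting, an additional weight adds to the number of iterations. Without discounting, it roughly multiplies that number by $n$.

**Theorem 3.4.** *For mean-payoff objectives, Howard's algorithm performs at most $2n\binom{n+k}{k}$ iterations. For every fixed $k\ge2$, there are DMDPs with at most $n$ vertices and $k$ distinct weights on which, from a suitable initial policy, it performs $\Omega\bigl((n/\log^4n)^{k-1}\bigr)$ iterations.*

## 4 Improved Upper Bounds

### 4.1 Discounted-sum Objectives

The following is Goemans's argument [Radzik, 1998], with the norm of the coefficient vectors taken into account.

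**Lemma 4.1.** *Let $a_1,\dots,a_Q\in\mathbb Z^p$ satisfy $\|a_i\|_1\le\rho$. Suppose that some $\xi\in\mathbb R^p$ satisfies $a_i\cdot\xi\ge2\,a_{i+1}\cdot\xi$ for all $i<Q$, and $a_Q\cdot\xi>0$. Then $Q\le1+(p+1)\log_2(3\rho)$.*

*Proof.* The constraints $(a_i-2a_{i+1})\cdot\eta\ge0$ and $a_Q\cdot\eta\ge1$ define a nonempty polyhedron. A minimal face is the solution set of some linearly independent constraints taken with equality. Setting the free coordinates to zero gives a feasible $\eta$ whose other coordinates solve a nonsingular integer system of order at most $p$.

Each row of this system, including its right-hand side, has $1$-norm at most $3\rho$. Cramer's rule and Hadamard's inequality give $\|\eta\|_\infty\le(3\rho)^p$. Hence $2^{Q-1}\le a_1\cdot\eta\le\rho(3\rho)^p$. ∎

*Proof of Theorem 3.2.* The *slack* of an edge is
$$\delta(v,u)=\mathrm{disc}(v)-\gamma\,\mathrm{disc}(u)-w(v,u)\ge0.$$
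Telescoping along the run of $\sigma$ gives $\mathrm{disc}(v_0)-\mathrm{disc}^\sigma(v_0)=\sum_i\gamma^i\delta(v_i,v_{i+1})$. So the largest slack $\Delta_t$ of an edge of $\sigma_t$ satisfies
$$\Delta_t\le G_t\le H\Delta_t.\tag{2}$$
Let $J=\lceil H\ln(2H)\rceil=O(HL)$. By (1) and (2), $\Delta_{t+J}\le\Delta_t/2$. Once $\Delta_t=0$, the policy is optimal and the algorithm stops.

Let $\xi$ list the numbers $\mathrm{disc}(v)$, the numbers $\gamma\,\mathrm{disc}(v)$, and the $k$ weights. Every slack is a signed sum of three entries of $\xi$. By Lemma 4.1 with $p=2n+k$ and $\rho=3$, only $O(n+k)$ of the numbers $\Delta_0,\Delta_J,\Delta_{2J},\dots$ are positive. This proves the first bound.

For the second bound, note that $G_0\le2HW$. Hence $\Delta_t\le1/2$ for all $t\ge H\ln(4HW)$. Since the weights are integers, a slack in $(0,1)$ has the form
$$\{\mathrm{disc}(v)\}-\{\gamma\,\mathrm{disc}(u)\}+\epsilon,\qquad\epsilon\in\{0,1\},$$
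where the braces around a real number denote its fractional part. Apply Lemma 4.1 to the list of these $2n$ fractional parts and the number $1$. It shows that $O(nJ)$ further iterations suffice. ∎

### 4.2 Mean-payoff Objectives

Here the argument is a count of the possible cycle means. We write $\mathrm{val}_t$ and $\mathrm{pot}_t$ for the payoff and potential of $\sigma_t$, and we keep applying $\mathcal B$ after termination. The first lemma is standard.

**Lemma 4.2.** *The following statements hold.*

1. *For every edge $(v,u)$, $\mathrm{val}_{t+1}(v)\ge\mathrm{val}_t(u)$. In particular, payoffs never decrease.*
2. *On a cycle of $\sigma_{t+1}$ that is not a cycle of $\sigma_t$, the payoff strictly increases.*
3. *If $(v,u)\in E$ and $\mathrm{val}_{t+1}(v)=\mathrm{val}_t(v)=\mathrm{val}_t(u)=g$, then $\mathrm{pot}_{t+1}(v)\ge w(v,u)-g+\mathrm{pot}_t(u)$.*

*Proof.* The function $\mathrm{val}_t$ is nondecreasing along edges of $\sigma_{t+1}$, so it is constant on each cycle of $\sigma_{t+1}$. If it equals $g$ at both ends of an edge $(y,y')$ of $\sigma_{t+1}$, then
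$$\mathrm{pot}_t(y)\le w(y,y')-g+\mathrm{pot}_t(y'),$$
and the inequality is strict if $y$ has switched. Summing around cycles gives Items 1 and 2.

In Item 3, $\mathrm{val}_t$ equals $g$ on the whole new run from $v$. The cycle of this run is old, so its head has potential zero under both policies. Summing up to the head gives $\mathrm{pot}_t(v')\le\mathrm{pot}_{t+1}(v')$ for $v'=\sigma_{t+1}(v)$. The claim follows because $(v,v')$ has the largest appraisal at $v$. ∎

**Lemma 4.3.** *Suppose that $\mathrm{val}_t=\mathrm{val}_{t+n}=g$ on $R\subseteq V$, and that every edge leaving $R$ ends at a vertex with $\mathrm{val}_{t+n}<g$. Then no cycle inside $R$ has mean above $g$, and $\sigma_{t+n}=\sigma_{t+n-1}$ on $R$.*

*Proof.* The run of $\sigma_{t+n}$ from $v\in R$ stays in $R$ and reaches a head after $j<n$ edges. By Item 2, its cycle belongs to $\sigma_t$, so the head has $\mathrm{pot}_t=0$. Applying Item 3 backwards along these edges gives $\mathrm{pot}_{t+j}(v)\ge\mathrm{pot}_{t+n}(v)$.

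Item 3 also shows that potentials on $R$ do not decrease in this period. Hence $\mathrm{pot}_{t+n-1}=\mathrm{pot}_{t+n}$ on $R$. One more application gives
$$\mathrm{pot}_{t+n-1}(v)\ge w(v,u)-g+\mathrm{pot}_{t+n-1}(u)$$
for all edges inside $R$, which implies both claims. ∎

*Proof of the upper bound in Theorem 3.4.* Let $g_t$ be the least value of $\mathrm{val}_t(v)$ among vertices with $\mathrm{val}_t(v)<\mathrm{val}(v)$. We claim that $g_{t+2n}>g_t$ whenever both are defined.

Otherwise, some $v$ has $\mathrm{val}_t(v)=\mathrm{val}_{t+2n}(v)=g_t<\mathrm{val}(v)$. By Item 1, all vertices reachable from $v$ have $\mathrm{val}_{t+n}\le g_t$. Let $R$ consist of those with $\mathrm{val}_t=g_t$. The other reachable vertices have optimal value below $g_t$, by the definition of $g_t$. So Lemma 4.3 applies to $R$, and an optimal cycle for $v$ lies inside $R$. This cycle has mean above $g_t$, a contradiction.

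The mean of a simple cycle is determined by a nonempty multiset of at most $n$ weights. Thus there are at most $\Gamma=\binom{n+k}{k}-1$ possible means, and all payoffs are optimal after $2n\Gamma$ iterations. Lemma 4.3, applied to each set of vertices of equal value, shows that the algorithm stops within $n$ more iterations. ∎

## 5 Improved Lower Bounds

One construction serves both objectives. We describe it in terms of *costs* $c=-w$, which are nonnegative.

### 5.1 DMDP Construction

**Schedules.** Fix integers $\ell\ge3$ and $\beta\ge2$, and let $T=2^\beta$. For an integer $N$, let $N[b]$ be bit $b$ of $N\bmod T$, and let $N[I]=(N[b])_{b\in I}$. A *schedule* consists of

- nonempty sets $I_1,\dots,I_{\ell-1}\subseteq\{0,\dots,\beta-1\}$, together with $I_0=I_\ell=\emptyset$; and
- tables $c_a\colon\{0,1\}^{I_a}\times\{0,1\}^{I_{a+1}}\to\mathbb Z_{\ge0}$ for $0\le a<\ell$.

Put $S(t)=\sum_{a<\ell}c_a(t[I_a],t[I_{a+1}])$. The schedule is *admissible* if, for all $1\le t<T$,
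$$0<S(t)\le\gamma^{6\ell}S(t-1)\ \ \text{(discounted-sum)},\qquad 0<S(t)<S(t-1)\ \ \text{(mean-payoff)}.$$

**The Counter.** A *counter* is a set $Z$ of gates. Each gate has a set of inputs in $Z$ and a truth value at every time $t\in\mathbb Z$. These values obey the NOR rule: a gate is true at time $t+1$ exactly when none of its inputs is true at time $t$.

**Lemma 5.1.** *There is a counter with $O(\beta(\ell+\beta))$ gates, each with at most $2\beta$ inputs, that contains:*

- *a gate $\top$ that has no inputs and is an input of no gate; and*
- *for all $0\le j\le\ell$, $0\le b<\beta$, and $\epsilon\in\{0,1\}$, a* literal gate *$\langle j,b,\epsilon\rangle$ that is true at time $t$ exactly when $(t+j)[b]=\epsilon$.*

*Proof.* For $j<\ell$, the only input of $\langle j,b,\epsilon\rangle$ is $\langle j+1,b,1-\epsilon\rangle$.

The bit $(N+2)[b]$ is computed by a decision tree with at most $2\beta$ leaves: read $N[b]$, and then read $N[1],\dots,N[b-1]$ until the first zero. For each leaf, create a gate whose inputs are the gates $\langle\ell,b',\epsilon'\rangle$ that contradict the answers leading to this leaf. Declare it true at time $t$ exactly when $N=t+\ell-1$ reaches the leaf.

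The inputs of $\langle\ell,b,\epsilon\rangle$ are the leaves of the tree for bit $b$ that have output $1-\epsilon$. With $\top$ always true, all stated truth values obey the NOR rule. ∎

**Vertices.** The DMDP $P$ has $\ell+2$ *blocks*. Block indices are always read modulo $\ell+2$. Block $s$ contains

- a *hub* $h_s$;
- a *lane*, which is a path of $2\ell-1$ vertices leading to $h_s$;
- a copy $z_s$ of every gate $z\in Z$; and
- a *table vertex* $(s,a,\alpha)$ for every layer $1\le a<\ell$ and every $\alpha\in\{0,1\}^{I_a}$.

We also write $(s,0,\emptyset)=(s,\ell,\emptyset)=h_s$, but hubs do not count as table vertices.

**Edges.** Put $d(\top)=2\ell$, and $d(z)=2$ for every other gate. Besides the lane edges, $P$ has the following edges.

- *Table edges* go from $(s,a,\alpha)$ to every $(s,a+1,\alpha')$, for $0\le a<\ell$. They cost $c_a(\alpha,\alpha')$.
- *Decoy edges* go from a table vertex $(s,a,\alpha)$ to $\langle j,b,1-\alpha_b\rangle_{s-j}$, for all $0\le j\le\ell$ and $b\in I_a$.
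- *Hub edges* go from $h_s$ to $\top_{s'}$, for all $s'\notin\{s-1,s\}$.
- *Gate edges* go from $z_s$ to $y_{s-1}$ for every input $y$ of $z$, and to $h_{s'}$ for all $s'\notin\{s-1,s\}$.
- The *home edge* of $z_s$ enters the lane of block $s$ so that the resulting path from $z_s$ to $h_s$ has $d(z)$ edges.

All edges other than table edges cost zero. With $U=\max_a2^{|I_a|}$, we have
$$n=O\bigl(\ell^2U+\ell\beta(\ell+\beta)\bigr),\qquad m=O\bigl(\ell^2U^2+\ell^3U\log U+\ell\beta(\ell+\beta)^2\bigr).\tag{3}$$

For $0\le t<T$, let $C_t$ be the cycle in block $t$ through the vertices $v^t_a=(t,a,t[I_a])$, $0\le a\le\ell$. Its total cost is $S(t)$.

### 5.2 Policies

**Levels and Prices.** The following notation covers both objectives.

For discounted-sum objectives, the *level* of $v$ is $e^\sigma(v)=-\mathrm{disc}^\sigma(v)$, and we put $\theta X=\gamma X$. For mean-payoff objectives, the level is the lexicographically ordered pair $e^\sigma(v)=(-\mathrm{val}^\sigma(v),-\mathrm{pot}^\sigma(v))$, and we put
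$$\theta(g,p)=(g,p-g),\qquad c+(g,p)=(g,p+c).$$

In both cases the *price* of an edge $(v,u)$ is $c(v,u)+\theta e^\sigma(u)$, which is its negated appraisal. Thus $\mathcal B$ selects edges of least price, and $e^\sigma(v)$ is the price of $(v,\sigma(v))$.

The map $\theta$ is an increasing bijection. It satisfies $\theta X<X$ when $X$ is positive, where a pair is positive if its first entry is. Since costs are nonnegative,
$$e^\sigma(v)\ge\theta^je^\sigma(u)\quad\text{if $\sigma$ leads from $v$ to $u$ in $j$ steps.}\tag{4}$$

From now on the schedule is admissible. All policies containing $C_t$ give $h_t$ the same positive level, which we call $x_t$.

**Lemma 5.2.** *Let $1\le t<T$ and $Y=\theta^{2\ell+1}x_{t-1}$.*

1. *We have $x_t\le\theta^{5\ell}x_{t-1}<\theta^{2\ell}Y$.*
2. *Let $t<\tau<T$. Define $F_\ell=Y$ and $F_a=c(v_a^\tau,v^\tau_{a+1})+\theta F_{a+1}$. Then $F_a<\theta^{-a}Y$ for $0\le a<\ell$.*

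*Proof.* For discounted-sum objectives, $\gamma^\ell S(t)\le(1-\gamma^\ell)x_t\le S(t)$. For mean-payoff objectives, the first entry of $x_t$ is $S(t)/\ell$. In both cases, Item 1 follows from admissibility and $5\ell>4\ell+1$.

Since $F_0\ge\theta^aF_a$, Item 2 follows from $F_0<Y$. For discounted-sum objectives, this holds because $F_0=(1-\gamma^\ell)x_\tau+\gamma^\ell Y$ and $x_\tau<x_t<Y$. For mean-payoff objectives, $F_0$ arises from $Y$ by adding $S(\tau)-S(t-1)<0$ to the second entry. ∎

**Regular Policies.** For $1\le t<T$, a policy is *$t$-regular* if it has the following properties.

- **(R1)** It contains $C_{t-1}$ and $C_t$. Every hub outside these cycles moves to $\top_{t-1}$.
- **(R2)** Every gate of block $t-1$ takes its home edge. A gate $z_t$ takes its home edge if $z$ is true at time $t$, and otherwise moves to one of its inputs in block $t-1$. All other gates move to $h_{t-1}$.
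- **(R3)** For every $\tau<T$ with $t\le\tau<t+\ell$, the vertex $v^\tau_a$ moves to $v^\tau_{a+1}$ whenever $\tau-t\le a<\ell$.
- **(R4)** For the same $\tau$, every table vertex of block $\tau$ outside $C_\tau$ has level at least $\theta^{\ell+1}x_{t-1}$.

Write $x=x_t$, $X=x_{t-1}$, and $Y=\theta^{2\ell+1}X$. Properties (R1) and (R2) determine the levels of all hubs and gates.

| Vertex | Level |
|---|---|
| $h_t$ | $x$ |
| $z_t$, with $z$ true at time $t$ | $\theta^{d(z)}x$ |
| $h_{t-1}$ | $X$ |
| any other hub | $Y$ |
| $z_t$, with $z$ false at time $t$ | $\theta^3X$ |
| $z_{t-1}$ | $\theta^{d(z)}X$ |
| any other gate | $\theta X$ |

We call the vertices in the first two rows *fresh*, and the remaining hubs and gates *stale*. Fresh vertices have level at most $x$, and stale vertices have level at least $Y$. By Lemma 5.2,
$$x<\theta^{2\ell}Y.\tag{5}$$

A $1$-regular policy exists. Make the choices required by (R1)–(R3), and send every remaining table vertex along a decoy edge into a block other than block $1$. Such a vertex has level at least $\theta^3x_0$, so (R4) holds.

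### 5.3 Howard's Algorithm on $P$

**Intuition.** At time $t$, the cycle $C_t$ is much better than $C_{t-1}$. A vertex with a zero-cost edge to a fresh vertex is drawn toward $C_t$. The other vertices prefer long paths to $C_{t-1}$, since these postpone its cost.

A gate of block $t+1$ therefore goes home exactly when it has no true input, which is the NOR rule. The decoy edges draw away all table vertices except those on the scheduled cycles. These cycles are assembled backwards, one edge per iteration. In each iteration one of them closes and makes the gates that have just gone home fresh.

**Formal Argument.**

**Lemma 5.3.** *Let $\sigma$ be $t$-regular with $t+1<T$, and let $\sigma'$ take an edge of least price at every vertex. Then:*

1. *$\sigma'$ satisfies (R2) for $t+1$;*
2. *$\sigma'(h_s)=\top_t$ for all $s\notin\{t,t+1\}$;*
3. *if $\tau<T$, $t\le\tau\le t+\ell$, and $\max\{0,\tau-t-1\}\le a<\ell$, then $\sigma'(v^\tau_a)=v^\tau_{a+1}$; and*
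4. *$\sigma'$ satisfies (R4) for $t+1$.*

*Consequently, $\sigma'$ is $(t+1)$-regular.*

*Proof.* Levels and prices refer to $\sigma$ unless stated otherwise.

Let $\tau<T$ and $t\le\tau\le t+\ell$. The decoy edges from $(\tau,a,\alpha)$ into block $t$ end at the copies of $\langle\tau-t,b,1-\alpha_b\rangle$ for $b\in I_a$. Such a gate is true at time $t$ exactly when $\tau[b]\ne\alpha_b$. Hence:

$(\ast)$ *A table vertex of block $\tau$ has an edge to a fresh gate if and only if it is not on $C_\tau$.*

**Proof of Item 1.** Gate edges to fresh vertices and home edges in block $t$ have price below $x$. We call these edges *cheap*. Every other edge leaving a gate has price at least $\theta^{2\ell}Y$, which exceeds $x$ by (5).

The only cheap edge of a gate in block $t$ is its home edge. The only cheap edge of a gate in a block $s\notin\{t,t+1\}$ goes to $h_t$.

It remains to consider $z_{t+1}$, which has no edge to $h_t$. If $z$ has an input that is true at time $t$, then $z_{t+1}$ moves to such an input. Otherwise, all its gate edges have price at least $\theta Y$. Its home edge has price $\theta^{d(z)}Y<\theta Y$ and is chosen. By the NOR rule, $z_{t+1}$ goes home exactly when $z$ is true at time $t+1$.

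**Proof of Item 2.** The edge $(h_s,\top_t)$ exists and has price $\theta^{2\ell+1}x$. The other hub edges have price at least $\theta Y>x$.

Now take a table edge from $h_s$ and continue along $\sigma$. After at most $\ell$ edges in total, we reach $h_s$ or a literal gate. Each of these has level at least $\theta^2x$. By (4), the table edge has price at least $\theta^{\ell+2}x>\theta^{2\ell+1}x$.

**Proof of Item 3.** We show that the edge $(v_a^\tau,v_{a+1}^\tau)$ has price below $\theta^{-a}Y$, and that no other edge leaving $v_a^\tau$ does.

If $\tau=t$, the price of this edge is the level of $v_a^t$. By (4) and (5), this level is at most $\theta^{-a}x<\theta^{-a}Y$. If $\tau>t$, then $h_\tau$ has level $Y$. Moreover, $\sigma$ follows $C_\tau$ from $v^\tau_{a+1}$ to $h_\tau$; this is trivial for $a=\ell-1$ and follows from (R3) otherwise. The price is therefore $F_a$, and Lemma 5.2 gives $F_a<\theta^{-a}Y$.

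For the competing edges, note that $\theta^{-a}Y\le\theta^{-(\ell-1)}Y=\theta^{\ell+2}X$. There are three kinds.

- Another table edge exists only if $a\le\ell-2$, which forces $\tau<t+\ell$. By (R4), its price is at least $\theta^{\ell+2}X$.
- A decoy edge ends at a stale literal gate, by $(\ast)$. Its price is at least $\theta^4X\ge\theta^{\ell+2}X$.
- A hub edge exists only if $a=0$, which forces $\tau\in\{t,t+1\}$. Neither of these hubs has an edge to $\top_t$. So the price is at least $\theta^{2\ell+1}X=Y$.

**Proof of Item 4.** Let $\tau<T$ and $t<\tau\le t+\ell$, and let $u_0$ be a table vertex of block $\tau$ outside $C_\tau$. Follow $\sigma'$ along $u_0,u_1,\dots,u_j$, where $u_j$ is the first hub or gate reached. Then $j<\ell$, and $u_j$ is $h_\tau$ or a literal gate.

By $(\ast)$, the edge chosen at $u_0$ has price below $x$, so $\theta e^\sigma(u_1)<x$. At each later $u_i$, the chosen edge has price at most $e^\sigma(u_i)$, so $\theta e^\sigma(u_{i+1})\le e^\sigma(u_i)$. Together with (5), this gives
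$$e^\sigma(u_j)<\theta^{-j}x<Y.$$
Thus $u_j$ is fresh. Since $h_\tau$ is stale, $u_j$ is a literal gate of block $t$. By Items 1 and 3, its level under $\sigma'$ is $\theta^2x$. Now (4) yields $e^{\sigma'}(u_0)\ge\theta^{j+2}x\ge\theta^{\ell+1}x$.

Finally, Items 2 and 3 give (R1) and (R3) for $t+1$. ∎

A $t$-regular and a $(t+1)$-regular policy differ at $h_{t+1}$, so induction gives the following.

**Corollary 5.4.** *For an admissible schedule, Howard's algorithm started at a $1$-regular policy performs at least $T-1$ iterations, however ties are broken.*

### 5.4 Choice of the Schedule

*Proof of Theorem 3.3.* We let $S(t)$ count down through floating-point numbers. Let $K$ be the largest power of two with $K^2\le k/2$. Then $K\ge2$ and $K^2>k/8$. Choose a precision $r$ and a base $B$ as follows.

- If $H\ge36$, let $B=2$, and let $r\ge0$ be the largest integer with $12(2r+3)2^r\le H$.
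- If $H<36$, let $r=0$ and $B=\lceil\gamma^{-18}\rceil$.

In both cases, $r+1\le L$ and $2^r=\Omega(H/L)$. Put $\ell=2r+3$ and $T=K^22^r$. For $0\le t<T$, write
$$T-1-t=(iK+j)2^r+(\mu-2^r),\qquad 0\le i,j<K,\quad 2^r\le\mu<2^{r+1}.$$
The bits of $i$, the bits of $j$, and $\mu[0],\dots,\mu[r-1]$ are complements of bits of $t$, while $\mu[r]=1$.

For $0\le b\le r$, let $I_{2b+1}$ consist of the positions of $i$. Let $I_{2b+2}$ consist of the positions of $j$ and, if $b<r$, the position of $\mu[b]$. Define
$$c_{2b+1}=\mu[b]\,2^b\,B^{iK+j},$$
and let all other tables be zero. Then $S(t)=\mu B^{iK+j}$.

We check admissibility. If $H<36$, then $S(t)/S(t-1)=1/B\le\gamma^{6\ell}$. If $H\ge36$, each step either lowers $\mu$ by one, or lowers the exponent by one and changes $\mu$ from $2^r$ to $2^{r+1}-1$. In both cases, the choice of $r$ and Bernoulli's inequality give
$$\frac{S(t)}{S(t-1)}\le1-2^{-r-1}\le1-\frac{6\ell}{H}\le\gamma^{6\ell}.$$
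By Corollary 5.4, the algorithm performs at least $K^22^r-1=\Omega(kH/L)$ iterations.

All nonzero costs are powers of $B$ with exponent below $K^2+r$. Hence there are at most $K^2+r+1\le k$ distinct weights, and $\log W=O(k\log(2/\gamma))$. Finally, we have $U\le2K$, $\ell=O(L)$, $\beta=O(L+\log k)$, and $L\le k^{1/3}$. So (3) gives $O(\sqrt kL^2)$ vertices and $O(kL^2)$ edges. ∎

*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.2, since a DMDP has at most $n^2$ distinct weights.

For the term $n$, take vertices $u_1,\dots,u_n$. Give $u_1$ a self-loop of weight $1$. Give every other $u_i$ a self-loop and an edge to $u_{i-1}$, both of weight $0$. If the algorithm starts with all self-loops, then iteration $i<n$ switches only $u_{i+1}$. So it performs $n$ iterations.

For the other term, let $k'=\lfloor\varepsilon\min\{k,\log W,n^2\}\rfloor$, with $\varepsilon>0$ sufficiently small in terms of $\gamma$. If $k'<8L^3$, the minimum is bounded by a constant and there is nothing more to prove. Otherwise, the DMDP of Theorem 3.3 for $k'$ respects all three restrictions and takes $\Omega(k')$ iterations. ∎

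*Proof of the lower bound in Theorem 3.4.* Let $M=2^\nu$ with $\nu\ge2$, and put $\beta=(k-1)\nu$ and $\ell=\beta+1$. For $0\le b<\beta$, let $I_{b+1}=\{b\}$ and $c_b=(1-t[b])2^b$. Let $c_\beta=1$. Then $S(t)=T-t$, so the schedule is admissible. By (3), $P$ has $O(\beta^4)$ edges.

Replace every edge by a path of $M$ edges, and place the new vertices last in the ordering. A nonzero cost has the form $2^jM^i$ with $0\le j<\nu$ and $0\le i\le k-2$. Represent it by giving $2^j$ edges of the path the cost $M^i$ and the others the cost zero. Only the $k$ costs $0,1,M,\dots,M^{k-2}$ occur.

At the old vertices, this subdivision divides the first entry of every appraisal by $M$ and preserves the second entry. The new vertices have no choices. So Corollary 5.4 still gives at least $M^{k-1}-1$ iterations, now on $O(M\beta^4)$ vertices. For fixed $k$, we can take $M=\Theta(n/\log^4n)$. ∎

## 6 Extensions

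**Policy Initialization.** Asadi et al. [2025] consider two initial policies: every vertex takes its least successor, or its heaviest edge. For rational $\gamma$, the iteration bound of Theorem 3.3 holds for both, at the expense of one more vertex, at most $n+1$ more weights, and a rescaling.

Let $\sigma_1$ be $1$-regular, and let the integer $A$ exceed all its levels. Add a vertex $o$, first in the ordering, whose only edge is a self-loop with cost chosen so that $\gamma e(o)=A+1$. Give every old vertex $v$ an edge to $o$ of cost $e^{\sigma_1}(v)-A<0$. Both initializations select the new edges, and then $v$ has level $e^{\sigma_1}(v)+1$.

Compared with $\sigma_1$, the prices of all old edges rise by the same amount $\gamma<1$. Every old vertex therefore leaves its new edge, and Lemma 5.3 shows that the next policy is $2$-regular. Levels never increase, so the new edges are not used again. All weights are rational and can be scaled to integers.

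**Two-player Games.** Theorem 3.2 also holds for Howard's strategy iteration on turn-based deterministic discounted games, where the maximizer's strategy is evaluated against a best response. Inequality (1) holds in this setting [Hansen et al., 2013].

Define slacks using the value of the game. The maximizer's edges have nonnegative slack, and the minimizer's edges have nonpositive slack. Telescoping gives $G_t\le H\Delta_t$. Since $\mathrm{disc}^{\sigma_t}\le\mathrm{disc}$, we also have $\Delta_t\le G_t$. So (2) holds, and the rest of the proof is unchanged.

**Stochastic MDPs.** Suppose that an MDP has $n$ states and $k$ distinct real action rewards, and that all transition probabilities are multiples of $1/D$. Inequalities (1) and (2) still hold. Moreover, $D$ times any slack is an integer combination of the same $2n+k$ numbers as before, with coefficients of $1$-norm at most $3D$. Lemma 4.1 gives $O((n+k)HL\log(2D))$ iterations, regardless of the number of actions.

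## 7 Conclusion and Future Work

At a fixed discount factor, Howard's algorithm on DMDPs takes $\Theta(n+\min\{k,\log W,n^2\})$ iterations in the worst case. For a variable discount factor and $n\le k\le cn^2/L^4$, with $c$ a small absolute constant, our bounds in terms of $k$ and $H$ differ by a factor of $O(L^2)$.

Two larger gaps remain. When $k$ is much smaller than $n$ and $H$ is large, we do not know whether the term $nHL$ in Theorem 3.2 is necessary. For mean-payoff objectives, we have located the exponent of $n$ only between $k-1$ and $k+1$.

## References

- A. Asadi, K. Chatterjee, and J. de Raaij. Lower bound on Howard policy iteration for deterministic Markov decision processes. *UAI*, 2025. arXiv:2506.12254.
- A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
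- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. *SODA*, 2016.
- M. R. Fellows, S. Gaspers, and F. A. Rosamond. Parameterizing by the number of numbers. *Theory of Computing Systems*, 2012.
- T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method*. PhD thesis, Aarhus University, 2012.
- T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 2013.
- T. D. Hansen and U. Zwick. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. *ISAAC*, 2010.
- R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
- M. L. Littman, T. L. Dean, and L. P. Kaelbling. On the complexity of solving Markov decision problems. *UAI*, 1995.
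- D. Mukherjee and S. Kalyanakrishnan. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. *ICAPS*, 2025.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.
- B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016. arXiv:1306.0386.
- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.
- H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
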